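\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
An Elementary Proof of the Ergodicity Criterion\\ for Finite-State Zero-Sum Games
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Hn}[1]{\| #1 \|_{\mathrm{H}}}
\DeclareMathOperator{\range}{rg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A zero-sum stochastic game with finitely many states is called ergodic when its ergodic equation is solvable after any state-dependent shift of the payments.
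Hochart showed that this happens exactly when all the slice spaces of the Shapley operator are bounded in Hilbert's seminorm.
He derived this from a theorem on finite-dimensional normed spaces: under a surjective accretive map, bounded sets have bounded preimages, and an $m$-accretive map with the latter property is surjective.
We give a self-contained proof in which both implications come from one estimate, obtained by applying the triangle inequality to the definition of accretivity.
The first implication needs no passage to the limit and comes with an explicit bound.
We also show in a few lines that the bias of an ergodic game is unique, up to an additive constant, for a set of shifts that is residual and of full Lebesgue measure.
\end{abstract}

\section{INTRODUCTION}

Consider a zero-sum stochastic game with $n$ states and Shapley operator $T: \R^n \to \R^n$.
Its mean payoff exists and is the same from every initial state as soon as the {\em ergodic equation}
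\begin{equation}
  \label{eq:ergodic}
  T(u) = \lambda e + u \enspace , \qquad e = (1,\dots,1) \enspace ,
\end{equation}
has a solution $(\lambda,u) \in \R \times \R^n$.
The vector $u$ is then called a {\em bias} of $T$, and the game is {\em ergodic} if $g+T$ has a bias for every $g \in \R^n$.
By results of nonlinear Perron-Frobenius theory~\cite{Nus88,GG04}, the game is ergodic when all the slice spaces of $T$ are bounded in Hilbert's seminorm.
Hochart~\cite[Th.~9]{Hoc16} (see also~\cite{Hoc19}) proved that this condition is necessary as well, as a consequence of a surjectivity criterion for set-valued accretive maps in finite dimension~\cite[Th.~1]{Hoc16}.

We know of three routes to these results.
In~\cite{Hoc16}, necessity is deduced from the local boundedness of coaccretive maps, a counterpart of a theorem of Fitzpatrick, Hess and Kato~\cite{FHK72}, and sufficiency is quoted from Kirk and Sch\"oneberg~\cite{KS80}.
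For Shapley operators, Akian, Gaubert and Hochart~\cite[Th.~2.1]{AGH20} obtain necessity through the dominions of an auxiliary game.
The shortest proof that we know is due to Lins~\cite[Th.~3.1]{Lin21} and covers the maps $\id - T$ with $T$ nonexpansive.
It extracts a horofunction from an unbounded sequence of approximate fixed points by the Arzel\`a-Ascoli theorem, and then uses a lemma stating that every horofunction decreases at unit speed in some direction.
For sufficiency, it invokes the fixed point theorem for nonexpansive maps with a bounded orbit.

Here we prove the criterion for set-valued accretive maps without any of these intermediate results.
Both directions follow from the elementary inequality~\eqref{eq:key} below and the compactness of closed bounded sets.
We then recover the statements on nonexpansive maps and on games.
We also give a direct proof of the generic uniqueness of the bias of an ergodic game~\cite[Th.~11]{Hoc16}, which shows in addition that the exceptional set has measure zero.

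Some ingredients come from earlier work.
Comparing a distant point with a point whose displacement has nearly the same direction is the idea behind the proof of Lins.
Lemmens, Lins and Nussbaum~\cite[Th.~3.4, Prop.~4.6]{LLN18} showed, by means of horofunctions, that finitely many suitably spread displacements force the fixed point set of a nonexpansive map to be nonempty and bounded; they also used such families to locate this set.
Our proof of sufficiency is a form of the classical resolvent argument, see for instance~\cite{RT80}.
The proof of uniqueness adapts the method of Zaj\'{\i}\v{c}ek~\cite{Zaj78} for monotone operators.

\section{SURJECTIVITY OF ACCRETIVE MAPS}

\subsection{Definitions}

Let $(\X,\|\cdot\|)$ be a real normed space of finite dimension.
The range of a set-valued map $A: \X \rightrightarrows \X$ is $\range(A) := \bigcup_{x} A(x)$; empty values are allowed.
The map $A$ is {\em accretive} if
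\begin{equation}
  \label{eq:accretive}
  \|x-y\| \leq \|x-y+t(u-v)\|
\end{equation}
whenever $u \in A(x)$, $v \in A(y)$ and $t \geq 0$.
It is {\em $m$-accretive} if, in addition, $\range(\id + tA) = \X$ for all $t>0$.\footnote{As is well known, one value $s>0$ suffices. Indeed, $R=(\id+sA)^{-1}$ is then nonexpansive on $\X$ by~\eqref{eq:accretive}. For $t>s/2$, the fixed point of the contraction $x \mapsto R(\frac{s}{t} z + (1-\frac{s}{t})x)$ solves $z \in x+tA(x)$, and repeating this step reaches every $t>0$.}

In~\cite{Hoc16}, accretivity is defined by asking for a linear form $x^*$ of norm $\|x-y\|$ such that $\langle x-y,x^* \rangle = \|x-y\|^2$ and $\langle u-v,x^* \rangle \geq 0$.
The two definitions are equivalent~\cite{Kat67}.
To recover the statements of~\cite{Hoc16} we only need that this condition implies~\eqref{eq:accretive}, which is clear from
\begin{align*}
  \|x-y\|^2 & \leq \langle x-y+t(u-v), x^* \rangle \\
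  & \leq \|x-y+t(u-v)\| \, \|x-y\| \enspace .
\end{align*}

\subsection{The Surjectivity Criterion}

By~\eqref{eq:accretive} and the triangle inequality, an accretive map satisfies
\begin{equation}
  \label{eq:key}
  \|x\| \leq \|x + tu - tv\| + 2\|y\|
\end{equation}
for all $u \in A(x)$, $v \in A(y)$ and $t \geq 0$.
The first half of the next theorem is obtained by cancelling $x$ against $tv$ on the right-hand side, and the second half by cancelling it against $tu$.

\begin{theorem}[{\cite[Th.~1]{Hoc16}}]
  \label{thm:surjectivity}
  Let $A: \X \rightrightarrows \X$ be accretive, with $\X$ of finite dimension, and for $\alpha \geq 0$ put
  \[
    \S_\alpha := \Big\{ x \in \X \;\Big|\; \inf_{u \in A(x)} \|u\| \leq \alpha \Big\} \enspace .
  \]
  \begin{enumerate}
    \item If $\range(A) = \X$, then every $\S_\alpha$ is bounded.
    \item If $A$ is $m$-accretive and every $\S_\alpha$ is bounded, then $\range(A) = \X$.
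  \end{enumerate}
\end{theorem}

\begin{proof}
  We may assume that $\X \neq \{0\}$.

  i) Fix $\beta > \alpha$.
  Cover the sphere $\{\|z\| = 4\beta\}$ by finitely many balls of radius $\beta$, with centers $v_1,\dots,v_N$, and choose $y_j$ such that $v_j \in A(y_j)$.
  Given $x \in \S_\alpha$, take $u \in A(x)$ with $\|u\| \leq \beta$, write $x = tz$ with $t \geq 0$ and $\|z\| = 4\beta$, and take $j$ with $\|z-v_j\| \leq \beta$.
  Then
  \[
    \|x+tu-tv_j\| \leq t\|z-v_j\| + t\|u\| \leq 2\beta t = \tfrac{1}{2}\|x\| \enspace ,
  \]
  so~\eqref{eq:key} gives
  \begin{equation}
    \label{eq:bound}
    \|x\| \leq 4 \max_{1 \leq j \leq N} \|y_j\| \enspace .
  \end{equation}

  ii) For every $g \in \X$, the map $A-g$ satisfies the same hypotheses, so it is enough to show that $0 \in \range(A)$.
  Fix any pair with $v \in A(y)$.
  For each integer $k \geq 1$, $m$-accretivity provides $x_k$ and $u_k \in A(x_k)$ with $x_k + k u_k = 0$.
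  By~\eqref{eq:key} with $t=k$,
  \[
    k\|u_k\| = \|x_k\| \leq k\|v\| + 2\|y\| \enspace .
  \]
  Thus all the $x_k$ lie in the bounded set $\S_\alpha$ with $\alpha = \|v\|+2\|y\|$.
  Hence $u_k = -x_k/k \to 0$ and, along a subsequence, $x_k$ converges to some $z$.
  By $m$-accretivity again, $z = x+u$ with $u \in A(x)$.
  Along the subsequence, \eqref{eq:accretive} with $t=1$ gives $\|x_k-x\| \leq \|x_k+u_k-z\| \to 0$.
  Therefore $x=z$ and $0 = u \in A(x)$.
\end{proof}

\begin{remark}
  The centers $v_j$ can be taken in $\range(A)$ as soon as the closure of $\range(A)$ contains the sphere of radius $4\beta$.
  So part~i) holds for every accretive map on $\X$ with dense range.
  Likewise, \eqref{eq:bound} applied to $A-g$ with small $\beta > \alpha > 0$ shows that $A^{-1}$ is locally bounded at every interior point $g$ of $\range(A)$.
  This is~\cite[Prop.~2]{Hoc16}, which appears here as a by-product.
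\end{remark}

\section{FIXED POINTS OF NONEXPANSIVE MAPS}

\subsection{Existence under All Perturbations}

Let $T: \X \to \X$ be nonexpansive, that is, $1$-Lipschitz.
The map $A = \id - T$ satisfies~\eqref{eq:accretive}, since
\[
  \|(1+t)(x-y) - t(T(x)-T(y))\| \geq \|x-y\| \enspace .
\]
It is $m$-accretive, since $x + tA(x) = z$ is solved by the fixed point of the contraction $x \mapsto (z+tT(x))/(1+t)$.
The fixed points of $g+T$ are the solutions of $A(x)=g$, so Theorem~\ref{thm:surjectivity} takes the following form.

\begin{corollary}[{\cite[Cor.~4]{Hoc16}}]
  \label{cor:fixed}
  Let $T$ be a nonexpansive self-map of a finite-dimensional normed space $\X$.
  All the maps $g+T$, $g \in \X$, have a fixed point if and only if all the sets $\{x \in \X \mid \|x-T(x)\| \leq \alpha\}$, $\alpha \geq 0$, are bounded.
\end{corollary}

\subsection{Uniqueness under Almost All Perturbations}

In~\cite{Hoc16}, generic uniqueness is reached through the continuity points of the upper semicontinuous map $(\id-T)^{-1}$.
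It can also be read directly from~\eqref{eq:accretive}, independently of Theorem~\ref{thm:surjectivity}.

\begin{theorem}
  \label{thm:unique}
  Let $T$ be a nonexpansive self-map of a finite-dimensional normed space $\X$.
  The set $E$ of vectors $g$ such that $g+T$ has more than one fixed point is a countable union of compact sets of Lebesgue measure zero.
\end{theorem}

\begin{proof}
  Let $A = \id - T$ and denote closed balls by $B(p,r)$.
  For distinct points $p,q$ of a fixed countable dense subset of $\X$, put $r = \|p-q\|/5$ and
  \[
    E_{pq} := A(B(p,r)) \cap A(B(q,r)) \enspace .
  \]
  This set is compact.
  The two balls are disjoint, and any two distinct points lie in such a pair of balls, one in each.
  Hence $E$ is the union of the sets $E_{pq}$.

  By Fubini's theorem, it suffices to show that each line parallel to $p-q$ meets $E_{pq}$ at most once.
  Otherwise, $t(v-u) = p-q$ for some $u,v \in E_{pq}$ and $t>0$.
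  Write $u = A(x)$ with $x \in B(p,r)$, and $v = A(y)$ with $y \in B(q,r)$.
  Then~\eqref{eq:accretive} gives the contradiction
  \[
    3r \leq \|x-y\| \leq \|(x-p)-(y-q)\| \leq 2r \enspace .
  \]
\end{proof}

\section{APPLICATION TO ZERO-SUM GAMES}

\subsection{Shapley Operators}

Consider a game with state space $[n] := \{1,\dots,n\}$.
When the minimizer plays $a$ and the maximizer plays $b$ in state $i$, the payment is $r_i^{ab}$ and the game moves to state $j$ with probability $P_{ij}^{ab}$.
The dynamic programming operator, assumed to be finite-valued, is
\[
  T_i(x) = \inf_{a} \sup_{b} \Big( r_i^{ab} + \sum_{j \in [n]} P_{ij}^{ab} x_j \Big) \enspace .
\]
Adding $g_i$ to every payment made in state $i$ turns $T$ into $g+T$.
As in~\cite{Hoc16}, only two properties of $T$ will matter.

\begin{definition}
  A map $T: \R^n \to \R^n$ is a {\em Shapley operator} if $x \leq y$ implies $T(x) \leq T(y)$, and $T(x+\lambda e) = T(x)+\lambda e$ for all $x \in \R^n$ and $\lambda \in \R$.
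\end{definition}

Applying $T$ to the inequality $x \leq y + \max_j (x_j-y_j) \, e$, we get
\begin{equation}
  \label{eq:top}
  T_i(x) - T_i(y) \leq \max_{j} \, (x_j - y_j) \enspace , \quad i \in [n] \enspace .
\end{equation}
In particular,
\begin{equation}
  \label{eq:max}
  T_i(x) - x_i \leq T_i(y) - y_i \quad \text{if $i$ maximizes $x_i-y_i$} \enspace ,
\end{equation}
and, exchanging $x$ and $y$, the reverse inequality holds if $i$ minimizes $x_i-y_i$.

\subsection{The Ergodicity Criterion}

Hilbert's seminorm $\Hn{x} := \max_i x_i - \min_i x_i$ induces a norm on $\X = \R^n/\R e$.
A Shapley operator $T$ induces a self-map $[T]$ of $\X$, which is nonexpansive by~\eqref{eq:top} applied to the pairs $(x,y)$ and $(y,x)$.
A vector $u$ is a bias of $g+T$ exactly when its class $[u]$ is a fixed point of $[g]+[T]$.

\begin{theorem}[{\cite[Th.~9]{Hoc16}}]
  \label{thm:ergodic}
  For a Shapley operator $T$ on $\R^n$, each of the following conditions implies the other two:
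  \begin{enumerate}
    \item $g+T$ has a bias for every $g \in \R^n$;
    \item for every $\alpha \in \R$, Hilbert's seminorm is bounded on
      \[
        \S_\alpha := \{x \in \R^n \mid \Hn{x-T(x)} \leq \alpha\} \enspace ;
      \]
    \item for all $\alpha,\beta \in \R$, it is bounded on the {\em slice space}
      \[
        \S_\alpha^\beta := \{x \in \R^n \mid \alpha e \leq T(x)-x \leq \beta e\} \enspace .
      \]
  \end{enumerate}
\end{theorem}

\begin{proof}
  The equivalence of i) and ii) is Corollary~\ref{cor:fixed} for $[T]$.
  Since $\S_\alpha^\beta \subset \S_{\beta-\alpha}$, condition ii) implies iii).
  Conversely, let $x \in \S_\alpha$ and $c = \max_i |T_i(0)|$.
  By~\eqref{eq:max} and its reverse with $y=0$, some coordinate of $T(x)-x$ is at most $c$ and some coordinate is at least $-c$.
  Any two coordinates differ by at most $\alpha$, so $\S_\alpha \subset \S_{-c-\alpha}^{c+\alpha}$.
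  Thus iii) implies ii).
\end{proof}

The proof of the criterion is now complete.
We add that, for games, the covering used in Theorem~\ref{thm:surjectivity} can be replaced by the pigeonhole principle.
This gives a second proof that i) implies ii), which relies on~\eqref{eq:max} alone and uses no compactness.
We write $e_I$ for the indicator vector of $I \subset [n]$.
Tests indexed by subsets of states appear in~\cite[Th.~5.1]{LLN18}, and perturbations by multiples of $e_I$ in the proof of~\cite[Th.~2.1]{AGH20}.

\begin{proposition}
  Let $T$ be a Shapley operator on $\R^n$, $n \geq 2$, and let $\beta>0$.
  Suppose that $\beta e_I + T$ has a bias $u^I$ for every nonempty proper subset $I$ of $[n]$, and put $R = \max_I \Hn{u^I}$.
  If $\Hn{x-T(x)} < \beta$, then $\Hn{x} \leq (n-1)R$.
\end{proposition}

\begin{proof}
  Suppose that $\Hn{x} > (n-1)R$.
  Once the coordinates of $x$ are sorted, two consecutive ones differ by more than $R$.
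  Let $I$ be the set of states above this gap, and write $T(u^I) - u^I = \lambda e - \beta e_I$.
  Since $\Hn{u^I} \leq R$, the vector $x-u^I$ attains its maximum at some $i \in I$ and its minimum at some $j \notin I$.
  By~\eqref{eq:max} and its reverse, $T_i(x)-x_i \leq \lambda-\beta$ and $T_j(x)-x_j \geq \lambda$.
  Hence $\Hn{x-T(x)} \geq \beta$.
\end{proof}

\subsection{Generic Uniqueness of the Bias}

We identify two biases that differ by a multiple of $e$.
A set is called {\em residual} if it is a countable intersection of dense open sets.
The next statement contains~\cite[Th.~11]{Hoc16}.

\begin{theorem}
  Let $T$ be a Shapley operator on $\R^n$ satisfying the conditions of Theorem~\ref{thm:ergodic}.
  The vectors $g \in \R^n$ for which $g+T$ has exactly one bias form a residual set whose complement has Lebesgue measure zero.
\end{theorem}

\begin{proof}
  Every $g+T$ has a bias, so the complement is the preimage under $g \mapsto [g]$ of the set $E$ that Theorem~\ref{thm:unique} associates with $[T]$.
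  In suitable linear coordinates, this map is the projection of $\X \times \R$ onto $\X$.
  The preimage is therefore a countable union of closed sets of measure zero, each of which has a dense open complement.
\end{proof}

\end{document}
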